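# Strong vector quasi-equilibrium problems with convex payoffs: the optimal factor and the rank of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract** The symmetric strong vector quasi-equilibrium problem is solvable for properly quasi-convex payoffs, but it can be unsolvable for linear ones. We determine how close to a strong solution one can always come. Suppose that the usual compactness and continuity assumptions hold, and that the payoffs are convex, or naturally quasi-convex, and bounded above by a reference level. Then there is a feasible point at which $k$ times each player's gain over that level dominates the gain from every feasible deviation. We find the least such $k$ for every closed convex pointed cone and every dimension of the strategy sets. We call the least dimension-free factor the rank of the cone. For a finite-dimensional cone it is determined by the Minkowski asymmetry of the bases. In a Banach space, a normal generating cone of finite rank forces superreflexivity. Among spaces isomorphic to Banach lattices, superreflexivity is also sufficient for such a cone to exist. We apply the results to saddle points and to games with an unknown parameter.

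**Keywords** Symmetric strong vector quasi-equilibrium problems · Existence theorem · Ordering cone · Minkowski asymmetry · Superreflexive space · Strong saddle point

## 1 Introduction and preliminaries

Let $E$ and $D$ be nonempty subsets of real locally convex Hausdorff spaces $X$ and $Y$. Let $Z$ be a real topological vector space, ordered by a closed convex pointed cone $C\neq\{0\}$, so that $z_1\le z_2$ means $z_2-z_1\in C$. Consider constraint maps $S:E\times D\to 2^E$ and $T:E\times D\to 2^D$, and payoffs $f,g:E\times D\to Z$, which are to be minimized. A point $(\bar x,\bar y)$ is *feasible* if $\bar x\in S(\bar x,\bar y)$ and $\bar y\in T(\bar x,\bar y)$. The symmetric strong vector quasi-equilibrium problem (SSVQEP) of Gong (2007) asks for a feasible point with

$$f(\bar x,\bar y)\le f(x,\bar y),\quad g(\bar x,\bar y)\le g(\bar x,y)\qquad\text{for all }x\in S(\bar x,\bar y),\ y\in T(\bar x,\bar y).$$

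The scalar problem is due to Noor and Oettli (1994). When $\operatorname{int}C\ne\emptyset$, the weak problem (SWVQEP) of Fu (2003) requires only that $f(x,\bar y)-f(\bar x,\bar y)$ and $g(\bar x,y)-g(\bar x,\bar y)$ stay outside $-\operatorname{int}C$.

Gong (2007) solved SSVQEP for payoffs that are properly quasi-convex in the sense of Ferro (1989). Hypotheses of this kind also appear in the existence theorems of Fu (2000), Tan (2004) and Long et al. (2008). In game theory, strong solutions are called ideal equilibria (Voorneveld et al. 2000). Recently, Deepan et al. (2026) studied their stability within the class of games that have one.

Proper quasi-convexity excludes most linear maps. For $f(x)=-(x,1-x)$ on $[0,1]$ and $C=\mathbb R^2_+$, there is no strong solution, while every point is a weak solution. We ask how much of the strong conclusion survives under ordinary convexity.

We measure payoffs from a reference level. If $f(x,y)\le a(y)$ and $g(x,y)\le b(x)$ with $a,b$ continuous, then subtracting $a$ and $b$ changes neither SSVQEP nor SWVQEP. Constant bounds always exist when the payoffs are continuous, $E,D$ are compact and $\operatorname{int}C\neq\emptyset$. We therefore suppose that $f,g\le 0$, and we regard $-f$ and $-g$ as gains.

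**Definition 1.1** *Let $f,g\le0$ and $k\ge1$. A feasible point $(\bar x,\bar y)$ is a $k$-strong solution if*

$$kf(\bar x,\bar y)\le f(x,\bar y),\quad kg(\bar x,\bar y)\le g(\bar x,y)\qquad\text{for all }x\in S(\bar x,\bar y),\ y\in T(\bar x,\bar y).$$

Thus each player obtains, in all criteria at once, at least $1/k$ of any gain available to him. For $k=1$ this is SSVQEP.

In this paper, we attach to $C$ a sequence $r_1(C)\le r_2(C)\le\cdots$ and call its supremum $r(C)$ the *rank* of $C$. Under the compactness and continuity assumptions of Gong (2007), and for convex or naturally quasi-convex payoffs $f,g\le0$, we prove the following.

- For strategy sets of dimension at most $d$, the least factor that can always be attained is $r_{d+1}(C)$. With no restriction on the dimension, it is $r(C)$ (Theorem 3.1).
- Either the optimal factor is $d+1$ for every $d$, or it is bounded independently of $d$ (Theorem 3.2).
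- A Banach space with a normal generating cone of finite rank is superreflexive (Theorem 3.3). Every superreflexive space isomorphic to a Banach lattice has such a cone (Theorem 3.4 and Corollary 3.2).

Some one-player cases are classical. Maximizing the product of the gains (Nash 1950) gives the factor $m$ for $\mathbb R^m_+$. Maximizing the determinant (Kiefer and Wolfowitz 1960) gives the factor $m$ for positive semidefinite $m\times m$ matrices. The same argument with a self-concordant barrier (Nesterov and Nemirovskii 1994) gives the barrier parameter. Remark 3.2 shows that this parameter can exceed the optimal factor by an unbounded ratio.

A set-valued map is *continuous* if it is upper and lower semicontinuous. We write $\operatorname{co}$ for the convex hull, $C^*$ for the cone of continuous positive linear functionals, and $\rho(M)$ for the spectral radius of a matrix $M$.

We use the KKM lemma in the form of Fan (1961). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $H(u)\subset K$ be closed for each $u$ in some subset of $K$. If $\operatorname{co}\{u_1,\dots,u_n\}\subset\bigcup_iH(u_i)$ for all finite families of such points, then all the sets $H(u)$ have a common point.

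## 2 The rank of an ordering cone

We first characterize the rank and relate it to proper quasi-convexity.

**Definition 2.1** *Let $r_n(C)$ be the least $k\ge1$ with the following property: whenever $w_1,\dots,w_n\in C$ and $z\in\operatorname{co}\{w_1,\dots,w_n\}$, we have $w_i\le kz$ for some $i$. The rank of $C$ is $r(C)=r_\infty(C)=\sup_nr_n(C)$.*

The value $k=n$ has this property, since some coefficient of $z$ is at least $1/n$. A least value exists because $C$ is closed. Repetitions are allowed among the $w_i$, so $r_n(C)$ is nondecreasing in $n$. Also $r_n(C\cap L)\le r_n(C)$ for every subspace $L$.

**Lemma 2.1** *For a positive integer $n$ and $k\ge1$, the following are equivalent:*

(i) *$r_n(C)\le k$;*

(ii) *for any $w_1,\dots,w_n\in C$, there is $z\in\operatorname{co}\{w_1,\dots,w_n\}$ such that $w_i\le kz$ for all $i$;*

(iii) *for any $w_1,\dots,w_n\in C$ and any positive linear functionals $\ell_1,\dots,\ell_n$ on their span, the matrix $M=(\ell_i(w_j))$ satisfies*

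$$\operatorname{tr}M\le k\,\rho(M).\tag{2.1}$$

*If $Z$ is locally convex, it is enough to take $\ell_i\in C^*$ in* (iii).

*Proof* Assume (i). On the standard simplex, consider the closed sets $\{\mu:w_i\le k\sum_j\mu_jw_j\}$, $i=1,\dots,n$. Applying Definition 2.1 to subfamilies shows that they satisfy the hypothesis of the KKM lemma. A common point gives (ii).

Assume (ii), and let $\lambda>\rho(M)$. The row vector $\alpha=(1,\dots,1)\sum_{s\ge0}(M/\lambda)^s$ has positive entries and satisfies $\alpha M\le\lambda\alpha$. Hence $u=\sum_i\alpha_i\ell_i$ satisfies

$$u(w_j/\alpha_j)\le\lambda,\qquad j=1,\dots,n.\tag{2.2}$$

Apply (ii) to the vectors $w_j/\alpha_j$. The resulting point $z$ has $u(z)\le\lambda$, and so

$$\operatorname{tr}M=\sum_i\alpha_i\ell_i(w_i/\alpha_i)\le k\,u(z)\le k\lambda.$$

Letting $\lambda\downarrow\rho(M)$ gives (iii).

Finally, suppose that (i) fails. Then there is a convex combination $z=\sum_j\mu_jw_j$ of $n$ elements of $C$ such that $kz-w_i\notin C$ for all $i$. Separation in the span of the $w_j$ gives positive functionals with

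$$\ell_i(w_i)=1,\qquad \ell_i(z)<1/k.\tag{2.3}$$

If $Z$ is locally convex, we can separate in $Z$ and obtain $\ell_i\in C^*$. The nonnegative matrix $(\ell_i(\mu_jw_j))$ has trace $1$, and its row sums are less than $1/k$. It therefore violates (2.1). □

Sums like the trace in (2.1) occur in lower bounds for barrier parameters (Nesterov and Nemirovskii 1994) and in the total sensitivity of Langberg and Schulman (2010).

**Definition 2.2** (Tanaka 1994) *A map $h$ from a convex set $A$ to $Z$ is naturally quasi-convex if, for all $x_1,x_2\in A$ and $x\in[x_1,x_2]$, there is $\mu\in[0,1]$ with $h(x)\le\mu h(x_1)+(1-\mu)h(x_2)$.*

Convex maps are naturally quasi-convex. Proper quasi-convexity is the stronger requirement that $\mu$ can be taken in $\{0,1\}$. The level sets $\{x:h(x)\le z\}$ of a naturally quasi-convex map are convex. The next lemma says that such a map, if nonpositive, is properly quasi-convex up to a factor which does not grow with the number of points.

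**Lemma 2.2** *Assume that $A$ is convex, $\dim A\le d\le\infty$, and $k=r_{d+1}(C)<\infty$. Let $h:A\to-C$ be naturally quasi-convex. If $x_1,\dots,x_N\in A$ and $x\in\operatorname{co}\{x_1,\dots,x_N\}$, then $kh(x)\le h(x_i)$ for some $i$.*

*Proof* By Carathéodory's theorem we may suppose that $N\le d+1$. Induction on $N$ gives a convex combination $z$ of the vectors $-h(x_i)\in C$ with $z\le-h(x)$. For some $i$ we have $-h(x_i)\le kz\le-kh(x)$. □

The *Minkowski asymmetry* $s(B)$ of a compact convex set $B$ of positive finite dimension is the least $s$ such that $z-B\subset s(B-z)$ for some $z\in B$. It satisfies $1\le s(B)\le\dim B$, and $s(B)=1$ exactly when $B$ is centrally symmetric (Grünbaum 1963). For one fixed base of a cone, a related dual description of $1+s(B)$ was given by Matsumoto and Kimura (2018).

**Proposition 2.1** *Assume that $Z=\mathbb R^m$, $m\ge2$, and $\operatorname{int}C\ne\emptyset$. For $u\in\operatorname{int}C^*$, let $B_u=\{z\in C:u(z)=1\}$. Then*

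$$r(C)=r(C^*)=1+\sup_{u\in\operatorname{int}C^*}s(B_u).\tag{2.4}$$

*In particular, $2\le r(C)\le m$. Moreover:*

(i) *$r(C)=2$ if and only if $C$ is a cone over an ellipsoid;*

(ii) *$r(C)=m$ if $C$ is polyhedral;*

(iii) *$r(C)=h$ if $C$ is the cone of positive semidefinite $h\times h$ matrices.*

*Proof* Inequality (2.1) is invariant under transposition, so $r(C)=r(C^*)$.

For $z,w\in B_u$ and $k>1$, we have $w\le kz$ if and only if $z-w\in(k-1)(B_u-z)$. If $k>r(C)$, then Lemma 2.1(ii) and compactness give $z\in B_u$ with $w\le kz$ for all $w\in B_u$. Thus $s(B_u)\le k-1$.

Conversely, suppose that $s(B_u)\le k-1$ for all $u$. By continuity, it is enough to verify (2.1) for $\ell_i\in\operatorname{int}C^*$. Take $\lambda,\alpha,u$ as in (2.2), so that $u\in\operatorname{int}C^*$. There is $z\in B_u$ with $w\le k\,u(w)z$ for every $w\in C$. Hence $w_j/\alpha_j\le k\lambda z$, and $\operatorname{tr}M\le k\lambda u(z)=k\lambda$. This proves (2.4).

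A cone as above is a cone over an ellipsoid if and only if all its bounded hyperplane sections are centrally symmetric (Jerónimo-Castro and McAllister 2013). This gives (i).

For (ii), take faces $\{0\}=F_0\subsetneq\dots\subsetneq F_m=C$. Choose $w_i\in F_i\setminus F_{i-1}$ and $\ell_i\in C^*$ with $C\cap\ker\ell_i=F_{i-1}$ and $\ell_i(w_i)=1$. Then $M$ is triangular with unit diagonal, so (2.1) forces $k\ge m$.

For (iii), the diagonal matrices give $r(C)\ge h$. For the reverse inequality we may suppose, by approximation, that the $w_i$ in Definition 2.1 are positive definite. Since $\operatorname{tr}(z^{-1}z)=h$, some $i$ has $\operatorname{tr}(z^{-1}w_i)\le h$. It follows that $w_i\le hz$. □

## 3 Main results

We now show that these constants are the optimal factors, and then study when the rank is finite.

**Theorem 3.1** *Let $d\in\{0,1,2,\dots,\infty\}$. Assume that*

(i) *$E$ and $D$ are nonempty compact convex sets of dimension at most $d$, and $S,T$ are continuous with nonempty closed convex values;*

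(ii) *$f,g:E\times D\to-C$ are continuous;*

(iii) *$f(\cdot,y)$ and $g(x,\cdot)$ are naturally quasi-convex for all $y\in D$ and $x\in E$.*

*If $k=r_{d+1}(C)$ is finite, then there is a $k$-strong solution. If also $\operatorname{int}C\ne\emptyset$, it can be chosen to be a solution of SWVQEP.*

*If $1\le k<r_{d+1}(C)$, then some problem satisfying* (i)–(iii), *with linear payoffs and constant constraints on finite-dimensional simplices, has no $k$-strong solution.*

*Proof* Let $k=r_{d+1}(C)<\infty$, and put

$$A(x,y)=\{v\in S(x,y):kf(v,y)\le f(u,y)\text{ for all }u\in S(x,y)\}.$$

Define $B(x,y)\subset T(x,y)$ from $g$ in the same way. Steps (II) and (III) follow the fixed point scheme of Gong (2007).

(I) *$A(x,y)$ is nonempty, closed and convex.*

For $u\in S(x,y)$, the set $H(u)=\{v\in S(x,y):kf(v,y)\le f(u,y)\}$ is closed and convex. By Lemma 2.2, these sets satisfy the hypothesis of the KKM lemma. Their intersection is $A(x,y)$.

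(II) *$A$ has a closed graph.*

The graph of $S$ is closed. Suppose that $v\in S(x,y)\setminus A(x,y)$. Then $f(u,y)-kf(v,y)\notin C$ for some $u\in S(x,y)$. This relation persists for all $(u',v',y')$ in a neighborhood of $(u,v,y)$. By lower semicontinuity, $S(x',y')$ meets any prescribed neighborhood of $u$ when $(x',y')$ is close to $(x,y)$. Hence $v'\notin A(x',y')$ for all $(x',y',v')$ near $(x,y,v)$.

(III) *There is a $k$-strong solution.*

Steps (I) and (II) also apply to $B$. By the Kakutani–Fan–Glicksberg theorem, the map $(x,y)\mapsto A(x,y)\times B(x,y)$ has a fixed point. This point is a $k$-strong solution.

(IV) *The case $\operatorname{int}C\ne\emptyset$.*

For $w,z\in\operatorname{int}C$, let $\gamma(w,z)=\min\{t:w\le tz\}>0$. The conditions $\gamma(w,z)\le t$ and $\gamma(w,z)<t$ mean $tz-w\in C$ and $tz-w\in\operatorname{int}C$, respectively. Hence $\gamma$ is continuous. Fix $e\in\operatorname{int}C$ and $\varepsilon>0$, and put

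$$P=\varepsilon e-f,\qquad \phi(v,x,y)=\max_{u\in S(x,y)}\gamma\big(P(u,y),P(v,y)\big).$$

The function $\phi$ is quasi-convex in $v$, and it is continuous by Berge's maximum theorem. Let $A_\varepsilon(x,y)$ be the set of its minimizers $v\in S(x,y)$. Then $A_\varepsilon$ has nonempty convex values and a closed graph. By (I), applied to $f-\varepsilon e$, the minimum is at most $k$.

Suppose that $v\in A_\varepsilon(x,y)$, $u\in S(x,y)$ and $f(u,y)-f(v,y)\in-\operatorname{int}C$. Then $P(u,y)\ge(1+\delta)P(v,y)$ for some $\delta>0$. This gives $\phi(u,x,y)<\phi(v,x,y)$, a contradiction.

Define $B_\varepsilon$ similarly. A fixed point of $A_\varepsilon\times B_\varepsilon$ solves SWVQEP and is a $k$-strong solution for the payoffs $f-\varepsilon e$ and $g-\varepsilon e$. Take a cluster point of these points as $\varepsilon\downarrow0$. It is feasible. Since $Z\setminus C$ and $-\operatorname{int}C$ are open, the argument of (II) shows that it is both a $k$-strong solution and a solution of SWVQEP.

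(V) *Optimality.*

Now let $1\le k<r_{d+1}(C)$. Choose a finite $n\le d+1$ with $k<r_n(C)$, and choose $w_1,\dots,w_n$ for which Lemma 2.1(ii) fails. Let $E$ be the standard simplex in $\mathbb R^n$ and let $D$ be a point. Put $S\equiv E$, $T\equiv D$, $f(x,y)=-\sum_jx_jw_j$ and $g=0$. This problem has no $k$-strong solution. □

*Remark 3.1* Steps (I)–(III) use the convexity and sign assumptions only through the convexity of level sets and the conclusion of Lemma 2.2. A properly quasi-convex map of any sign satisfies that conclusion with $k=1$, which gives the theorem of Gong (2007). Convex level sets alone are not enough. For $C=\mathbb R^2_+$, the payoff $-(\max\{x,0\},\max\{-x,0\})$ on $[-1,1]$ has convex level sets and admits no finite factor.

The theorem also covers bifunctions, such as $F(x,u)=\langle V(x),u-x\rangle$ in a vector variational inequality.

**Corollary 3.1** *Assume that*

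(i) *$E$ is nonempty, compact and convex, $\dim E\le d$, $k=r_{d+1}(C)<\infty$, and $S:E\to2^E$ is continuous with nonempty closed convex values;*

(ii) *$F:E\times E\to Z$ and $a:E\to Z$ are continuous, with $F(x,x)=0$ and $F(x,u)\le a(x)$ for all $x,u$;*

(iii) *$F(x,\cdot)$ is naturally quasi-convex for every $x$.*

*Then there is $\bar x\in S(\bar x)$ such that $F(\bar x,u)\ge-(k-1)a(\bar x)$ for all $u\in S(\bar x)$.*

*Proof* In Theorem 3.1, take $D=E$, $T(x,y)=\{x\}$, $f(x,y)=F(y,x)-a(y)$ and $g=0$. □

The next theorem shows that any improvement on the factor $d+1$, in a single dimension $d$, gives a bound valid in all dimensions.

**Theorem 3.2** *Let $r=r(C)$ and $2\le n<\infty$. Then*

$$\frac{nr}{n+r-1}\le r_n(C)\le\min\{n,r\},$$

*where the left side means $n$ if $r=\infty$. In particular, if $r_n(C)<n$ for some $n$, then*

$$r(C)\le\frac{(n-1)\,r_n(C)}{n-r_n(C)}<\infty.$$

*Proof* Only the lower bound needs proof, and we may suppose that $r>1$. Let $1\le k<r$. There are a finite convex combination $z=\sum_j\mu_jw_j$ of elements of $C$ and positive functionals $\ell_i$ satisfying (2.3). Draw $i_1,\dots,i_n$ independently with distribution $\mu$, and put $\sigma=\sum_bw_{i_b}$. Then

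$$\ell_{i_a}(\sigma)\ge1,\qquad \mathbb E\,\ell_{i_a}(\sigma)\le1+(n-1)/k.$$

The matrix $\big(\ell_{i_a}(w_{i_b})/\ell_{i_a}(\sigma)\big)_{a,b}$ has row sums $1$, so its spectral radius is $1$. Lemma 2.1 and Jensen's inequality give

$$r_n(C)\ge\mathbb E\sum_{a=1}^n\frac1{\ell_{i_a}(\sigma)}\ge\frac n{1+(n-1)/k}.$$

Let $k\uparrow r$. □

A cone $C$ in a Banach space is *generating* if $Z=C-C$. It is *normal* if $0\le w\le z$ implies $\|w\|\le c_0\|z\|$ for a fixed constant $c_0$. We use two classical facts.

(F1) If $C$ is closed, normal and generating, then there is $c$ with the following property. Every element of the unit ball of $Z$ is a difference of two elements of $C$ of norm at most $c$, and the same holds for $Z^*$ and $C^*$ (Krein–Šmulian and Grosberg–Krein; see Aliprantis and Tourky 2007).

(F2) If $Z$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in Z$ and $\varphi_1,\dots,\varphi_N\in Z^*$, all of norm at most $1$, with $\varphi_i(x_j)=1/2$ for $i\le j$ and $\varphi_i(x_j)=0$ for $i>j$ (James 1972).

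**Theorem 3.3** *Assume that $Z$ is a Banach space, $C$ is normal and generating, and $r(C)<\infty$. Then $Z$ is superreflexive and $\operatorname{int}C\ne\emptyset$.*

*Proof* The passage to a nearly extremal triangular system below adapts an idea of James (1964).

Put $k=r(C)$ and suppose that $Z$ is not superreflexive. For $t>1$, call a finite sequence of pairs $(w_i,\ell_i)\in C\times C^*$ a *$t$-staircase* if

$$w_i\le(k+1)w_j\ \text{ for all }i,j,\qquad \ell_i(w_j)\ge t\ \text{ for }j<i,\qquad \ell_i(w_j)\le1\ \text{ for }j>i.$$

A subsequence of a $t$-staircase is a $t$-staircase. Call $t$ *admissible* if there are $t$-staircases of every length. An admissible $t$ satisfies $t\le\ell_2(w_1)\le(k+1)\ell_2(w_3)\le k+1$, and every number in $(1,t)$ is then admissible.

(I) *Some $t>1$ is admissible.*

Take a long system as in (F2). By (F1), write $x_j=x_j^+-x_j^-$ and $\varphi_i=\varphi_i^+-\varphi_i^-$. Partition $[0,c^2]$ into finitely many intervals of length at most $1/32$. Color each pair $i<j$ by the intervals containing the eight numbers $\varphi_i^\pm(x_j^\pm)$ and $\varphi_j^\pm(x_i^\pm)$. By Ramsey's theorem, we may pass to a subsystem of any prescribed length in which all pairs have the same color.

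For $i<j$ we have $\varphi_i(x_j)-\varphi_j(x_i)=1/2$. Hence one of the four matrices $(\varphi_i^\pm(x_j^\pm))$ has two symmetrically placed entries that differ by at least $1/8$. Denote this matrix by $(\ell_i(w_j))$. Its entries above the diagonal lie in one interval of the partition, and those below lie in another. After reversing the order of the indices if necessary, there is $\beta\in[0,c^2]$ such that

$$\ell_i(w_j)\ge\beta+\tfrac1{16}\ \text{ for }j<i,\qquad \ell_i(w_j)\le\beta\ \text{ for }j>i.$$

By Lemma 2.1(ii), choose $z\in\operatorname{co}\{w_j\}$ with $w_j\le kz$ for all $j$. Then $z\le w_j+z\le(k+1)z$ and $\ell_i(z)\le c^2$. The vectors $w_i+z$ and the functionals $\ell_i/(\beta+\ell_i(z)+1/32)$ form a $t$-staircase with $t=1+1/(64c^2+1)$.

Let $\tau\in(1,k+1]$ be the supremum of the admissible numbers. Fix $1<t<\tau<t'$, and choose $m\ge3$ such that there is no $t'$-staircase of length $m$.

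(II) *For every $t$-staircase of length $m$, there are an index $1<i<m$ and vectors*

$$a\in\operatorname{co}\{w_j:j<i\},\quad b\in\operatorname{co}\{w_j:j>i\}\qquad\text{with }a\le t'b.\tag{3.1}$$

Suppose not. For each $1<i<m$, the compact convex set of all vectors $t'b-a$ is disjoint from $C$. Separation gives $\ell_i'\in C^*$ with

$$t'\max_{j>i}\ell_i'(w_j)<\min_{j<i}\ell_i'(w_j).$$

Scale $\ell'_i$ so that the right side equals $t'$. Put $\ell_1'=0$ and $\ell_m'=t'\ell_m$. Then $(w_i,\ell_i')$ is a $t'$-staircase of length $m$, a contradiction.

(III) *$Z$ is superreflexive.*

Fix an integer $N>k$, and start with a sufficiently long $t$-staircase. Color the pairs $j<i$ according to whether $\ell_i(w_j)\ge t'$. This inequality cannot hold for all pairs in a set of $m$ indices. By Ramsey's theorem, we may therefore suppose that

$$t\le\ell_i(w_j)\le t'\qquad\text{for all }j<i.\tag{3.2}$$

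Next, color each set of $m$ indices by the least position $i$ at which the corresponding subsequence satisfies (3.1). By Ramsey's theorem again, we may suppose that this position is always the same, say $i_*$.

Choose blocks $I_0,\dots,I_N$ of $m$ indices each, and single indices $i_1,\dots,i_N$, in the order

$$I_0<I_1<i_1<I_2<i_2<\dots<I_N<i_N.$$

For $1\le j\le N$, apply (3.1) to $m$ indices, of which the first $i_*-1$ lie in $I_0$ and the others lie in $I_j$. We obtain

$$v_j=t'b_j-a_j\in C,\qquad a_j\in\operatorname{co}\{w_s:s\in I_0\},\quad b_j\in\operatorname{co}\{w_s:s\in I_j\}.$$

By (3.2) and the definition of a staircase, the $N\times N$ matrix $M_{hj}=\ell_{i_h}(v_j)$ satisfies

$$0\le M_{hj}\le t'-t\ \text{ for }j>h,\qquad tt'-t'\le M_{hj}\le t'^2-t\ \text{ for }j\le h.$$

By Lemma 2.1, $\operatorname{tr}M\le k\rho(M)$. Now let $t\uparrow\tau$ and $t'\downarrow\tau$, keeping $N$ fixed. The matrices converge to a triangular matrix whose diagonal entries all equal $\tau(\tau-1)>0$. Since the spectral radius is continuous, we get $N\le k$. This contradiction proves that $Z$ is superreflexive.

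(IV) *$\operatorname{int}C\ne\emptyset$.*

By (III), the convex set $K=\{z\in C:\|z\|\le1\}$ is weakly compact. The weakly closed sets $\{z\in K:w\le kz\}$, $w\in K$, have the finite intersection property by Lemma 2.1(ii). Let $z_0$ be a common point. If $\|x\|\le1/c$, then (F1) gives $x=x^+-x^-$ with $x^\pm\in K$. Thus $kz_0+x\ge kz_0-x^-\ge0$, and $kz_0\in\operatorname{int}C$. □

For a Banach space $W$, let

$$C_W=\{(t,x)\in\mathbb R\times W:\|x\|\le t\}.$$

This cone is closed, normal and generating. If $W$ is a nonzero Hilbert space, then $r(C_W)=2$, by Proposition 2.1 applied to finite-dimensional subspaces. We now show that the rank is finite for many other spaces.

A Banach lattice is *$p$-convex with constant one* if $\|(\sum|x_i|^p)^{1/p}\|\le(\sum\|x_i\|^p)^{1/p}$ for all finite families. It is *$q$-concave with constant one* if the reverse inequality holds with exponent $q$. The space $L_s$ has both properties when $p\le s\le q$.

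**Theorem 3.4** *Let $2<q<\infty$ and $1/p+1/q=1$. Assume that $W$ is a Banach lattice that is $p$-convex and $q$-concave with constants one. Then*

$$r(C_W)\le2\cot^2\frac\pi{2q}.$$

*Proof* We compare the matrices in (2.1) along an analytic family of spaces. Such families were used to compare unit spheres by Daher (1995).

(I) *Reduction to finite dimensions.*

A $q$-concave Banach lattice is order complete. By Freudenthal's theorem, any finite family of its vectors can be approximated in norm by vectors from the span of finitely many disjoint positive elements. The property in Definition 2.1 passes to limits. We may therefore suppose that $W$ is $\mathbb R^m$ with a lattice norm.

(II) *Factorization.*

For lattice norms $U,V$ on $\mathbb R^m$, the Calderón product $U^{1-\theta}V^\theta$ is defined as follows. Its unit ball consists of all $x$ with $|x|=u^{1-\theta}v^\theta$ coordinatewise, where $u,v\ge0$ lie in the unit balls of $U$ and $V$.

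By the extrapolation theorem of Pisier (1979), our assumptions give a lattice norm $U$ with $W=U^{1-2/q}\ell_2^{2/q}$ isometrically. By the theorems of Lozanovskii (1969),

$$\ell_2=U^{1/2}(U^*)^{1/2},\qquad (U^{1-\theta}V^\theta)^*=(U^*)^{1-\theta}(V^*)^\theta,$$

again isometrically. With $\theta=1/q$, it follows that

$$W=U^{1-\theta}(U^*)^\theta,\qquad W^*=(U^*)^{1-\theta}U^\theta.\tag{3.3}$$

(III) *Comparison with the Euclidean cone.*

The matrices to be tested in (2.1) have the form

$$M_{ij}=s_it_j\big(1+\langle y_i,x_j\rangle\big),\qquad s_i,t_j\ge0,\quad\|x_j\|_W\le1,\quad\|y_i\|_{W^*}\le1.$$

By (3.3), write $x_j=\epsilon_ju_j^{1-\theta}v_j^\theta$ and $y_i=\eta_i\tilde v_i^{1-\theta}\tilde u_i^\theta$. Here $\epsilon_j,\eta_i$ are vectors of signs, $u_j,\tilde u_i\ge0$ lie in the unit ball of $U$, and $v_j,\tilde v_i\ge0$ lie in the unit ball of $U^*$. On the strip $0<\operatorname{Re}\zeta<1$, define the holomorphic functions

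$$\Phi_{ij}(\zeta)=\sum_{l=1}^m\eta_i(l)\epsilon_j(l)\big(u_j(l)\tilde v_i(l)\big)^{1-\zeta}\big(\tilde u_i(l)v_j(l)\big)^\zeta,$$

omitting the terms in which a base is zero. Hölder's inequality gives

$$|\Phi_{ij}(\zeta)|\le\langle\tilde v_i,u_j\rangle^{1-\operatorname{Re}\zeta}\langle v_j,\tilde u_i\rangle^{\operatorname{Re}\zeta}\le1.$$

Hence $H_{ij}=s_it_j(1+\operatorname{Re}\Phi_{ij})$ is a nonnegative harmonic function, and $H_{ij}(\theta)=M_{ij}$.

The number $\Phi_{ij}(1/2)$ is the inner product of $\eta_i\sqrt{\tilde u_i\tilde v_i}$ and $\epsilon_j\sqrt{u_jv_j}$. Both vectors have Euclidean norm at most $1$. Since the Euclidean cone has rank $2$, the matrix $M'=(H_{ij}(1/2))$ satisfies $\operatorname{tr}M'\le2\rho(M')$.

The map $\zeta\mapsto\tan(\pi\zeta/2)$ sends the strip conformally onto the right half-plane. It sends $1/2$ to $1$ and $\theta$ to $1/\Lambda$, where $\Lambda=\cot(\pi/(2q))$. Harnack's inequality gives $\Lambda^{-1}M'\le M\le\Lambda M'$ entrywise. The spectral radius is monotone on nonnegative matrices, so

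$$\operatorname{tr}M\le\Lambda\operatorname{tr}M'\le2\Lambda\rho(M')\le2\Lambda^2\rho(M).$$

Lemma 2.1 completes the proof. □

**Corollary 3.2** *Let $Z$ be a nonzero Banach space isomorphic to a Banach lattice. Then $Z$ contains a closed normal generating cone of finite rank if and only if $Z$ is superreflexive.*

*Proof* Necessity is Theorem 3.3. A superreflexive Banach lattice has an equivalent lattice norm satisfying the assumptions of Theorem 3.4 for some $q$ (Lindenstrauss and Tzafriri 1979, Sects. 1.d and 1.f). Let $W$ be the renormed lattice, and let $W_0$ be a closed subspace of codimension one. Then $Z$ is isomorphic to $\mathbb R\times W_0$, and $r(C_{W_0})\le r(C_W)<\infty$. □

In infinite dimensions this cone is not the lattice cone. The latter has orthants of every dimension as sections, and so has infinite rank. We do not know whether the lattice assumption can be removed from Corollary 3.2.

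*Remark 3.2* Fix $1<s<\infty$ with $s\ne2$, and let $W=\ell_s^m$. A self-concordant barrier for $C_W$ with parameter $\nu$ restricts to a barrier for the unit ball of $W$. That ball is then approximated by an ellipsoid within the ratio $\nu+2\sqrt\nu\le3\nu$ (Nesterov 2004, Sect. 4.2). The Banach–Mazur distance from $\ell_s^m$ to $\ell_2^m$ is $m^{|1/s-1/2|}$, so $\nu\ge m^{|1/s-1/2|}/3$. In contrast, Theorem 3.4 bounds the optimal factor independently of $m$.

## 4 Application

We apply Theorem 3.1 to saddle points with constraints, and then to games with an unknown parameter.

**Theorem 4.1** *Assume that*

(i) *$E,D,S,T$ satisfy condition* (i) *of Theorem 3.1, and $r_{d+1}(C)<\infty$;*

(ii) *$f:E\times D\to Z$ is continuous, and $a\le f\le b$ for some $a,b\in Z$;*

(iii) *$f(\cdot,y)$ and $-f(x,\cdot)$ are naturally quasi-convex for all $y$ and $x$.*

*Put $\theta=1/r_{d+1}(C)$. Then there is a feasible point $(\bar x,\bar y)$ such that*

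$$\theta f(\bar x,y)+(1-\theta)a\le f(\bar x,\bar y)\le\theta f(x,\bar y)+(1-\theta)b$$

*for all $x\in S(\bar x,\bar y)$ and $y\in T(\bar x,\bar y)$. No larger $\theta\le1$ works for all such problems.*

*Proof* Apply Theorem 3.1 to the payoffs $f-b$ and $a-f$. For optimality, use the problem in step (V) of its proof, with $a=-\sum_jw_j$ and $b=0$. □

When the payoffs of a game depend on an unknown parameter, a pair of strategies that is an equilibrium for every value of the parameter is called an ex post equilibrium. Such a pair need not exist (see Aghassi and Bertsimas 2006). For a convex body $\Theta\subset\mathbb R^m$, $m\ge1$, let $P_\Theta$ be the cone of affine functions that are nonnegative on $\Theta$.

**Corollary 4.1** *Consider a finite two-player game in which the players maximize, and every payoff entry is a function in $P_\Theta$. Let $u_1,u_2$ be the expected payoffs, and put $k=r(P_\Theta)$. Then there are mixed strategies $\bar x,\bar y$ such that*

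$$u_1(x,\bar y;\xi)\le k\,u_1(\bar x,\bar y;\xi),\qquad u_2(\bar x,y;\xi)\le k\,u_2(\bar x,\bar y;\xi)$$

*for all mixed strategies $x,y$ and all $\xi\in\Theta$. No smaller factor works for all such games. Moreover:*

(i) *$k\ge2$, with equality if and only if $\Theta$ is an ellipsoid;*

(ii) *$k\le2\cot^2(\pi/(2q))$ if $\Theta$ is the unit ball of $\ell_s^m$, where $1<s<\infty$ and $q=\max\{s,s/(s-1)\}$;*

(iii) *$k=m+1$ if $\Theta$ is a polytope.*

*Proof* Apply Theorem 3.1 with $d=\infty$, $C=P_\Theta$, $f=-u_1$ and $g=-u_2$. The problem in step (V) is a finite game of this kind, so the factor is optimal.

The dual of $P_\Theta$ is the cone over $\Theta$. Hence (i) and (iii) follow from Proposition 2.1. In (ii), we have $P_\Theta=C_W$ with $W=(\ell_s^m)^*$. Theorem 3.4 applies when $s\ne2$, and (i) applies when $s=2$. □

*Example 4.1* Let $E=D$ be the Euclidean unit ball of $\mathbb R^m$. Let $S\equiv E$, $T\equiv D$ and $C=\{(t,z):\|z\|\le t\}$. Define

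$$f(x,y)=-(1+\|y\|,\ x+y),\qquad g(x,y)=-(1+\|x\|,\ y-x).$$

These payoffs are continuous, nonpositive, and affine in each player's own variable. Neither player can change the first coordinate of his payoff, so every point solves SWVQEP.

The condition of Definition 1.1 for the first player is

$$\|k\bar x+(k-1)\bar y\|+1\le(k-1)(1+\|\bar y\|).\tag{4.1}$$

For $k=2$, this becomes $\|\bar x\|^2+\langle\bar x,\bar y\rangle\le0$. The condition for the second player becomes $\|\bar y\|^2-\langle\bar x,\bar y\rangle\le0$. Hence $(0,0)$ is the only $2$-strong solution.

A $k$-strong solution with $k<2$ would also be $2$-strong, but (4.1) fails at $(0,0)$ when $k<2$. Thus SSVQEP has no solution, and in every dimension the factor $r(C)=2$ selects exactly one of the weak solutions.
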